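\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Selfish Cops and Active Robber:\\
When Uniform Positional Equilibria Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of ``Selfish Cops and Active Robber'' (SCAR), $N-1$ cops chase a
robber on a graph and each cop would like to make the capture himself. The
main theorem of Konstantinidis and Kehagias asserts that some deterministic
positional profile is a \emph{uniform} Nash equilibrium (NE), that is, a NE
from all initial states at once. We show that this is false in general: there
is a counterexample with two cops on eleven vertices. We then determine
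exactly the game parameters for which the assertion holds on every graph. For
these parameters we prove it by labelling the states in order of capture time,
without randomized strategies or Fink's theorem. For all other parameters we
construct a counterexample. Finally, for all parameters we obtain a uniform
deterministic NE whose moves depend on the state and, periodically, on time.
We do not decide whether a deterministic positional NE always exists when the
profile may depend on the initial state.
\end{abstract}

\section{Introduction}

This note concerns the existence of equilibria in \emph{Selfish Cops and
Active Robber} (SCAR), the $N$-player version of Cops and Robbers (CR) due to
Konstantinidis and Kehagias \cite{KK}. The game has a discount factor
$\gamma\in(0,1)$ and a sharing parameter $\varepsilon\in[0,\frac{1}{N-1}]$. If
one cop captures the robber at turn $T$, he receives $\alpha\gamma^{T}$, each
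other cop receives $\beta\gamma^{T}$, and the robber loses $\gamma^{T}$. Here
\[
\alpha=1-\varepsilon,\quad\beta=\frac{\varepsilon}{N-2}\quad(N\geq3);
\qquad\alpha=\beta=1\quad(N=2).
\]

Theorems 4.1 and 5.1 of \cite{KK} state that, for all graphs and parameters, a
single deterministic positional profile is a Nash equilibrium (NE) from every
initial state. We call such a profile a \emph{uniform positional NE}.
\emph{The statement cannot be proved in this generality, because it is false.}
We give an elementary proof of it for exactly those parameters for which it is
true.

\begin{theorem}\label{main}
Fix $N\geq2$, $\gamma\in(0,1)$ and $\varepsilon\in[0,\frac{1}{N-1}]$. SCAR has
a uniform positional NE on every graph iff at least one of the following
holds:
\[
\text{\rm(i) }\beta=0;\qquad
\text{\rm(ii) }\beta\geq\alpha\gamma^{2};\qquad
\text{\rm(iii) }N=3\text{ and }\beta\geq\alpha\gamma^{4}.
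\]
\end{theorem}

The proof in \cite{KK} takes a randomized positional equilibrium, provided by
Fink's theorem \cite{Fink}, and replaces every random move by a deterministic
best reply. Such a replacement preserves the payoff of the player who moves.
It can change the payoffs of the others, so their moves need not remain best
replies. The same step occurs in \cite[Theorem 3.1]{Keh}. The threat-strategy
equilibria of \cite[Theorems 4.3 and 5.2]{KK} do not depend on it. Neither
does \cite[Theorem 4.8]{KK}, the earlier result closest to ours, which gives a
uniform positional NE when $N=3$, $\beta>\alpha\gamma$ and the graph has cop
number two.

Our proof rests on one observation. In a uniform NE the robber never steps
onto a cop, so \emph{the capture time modulo $N$ identifies the capturing
cop}. One number per state therefore carries all $N$ payoffs. The
corresponding fact for optimal play in CR is noted in \cite[Section 2]{KK2}.
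We compute these numbers by adapting the backward labelling familiar from CR
\cite{NW,BM}.

It is well known that general games on directed graphs can lack uniform
positional NE \cite{BG,BEGM,GN}. From that literature we borrow the device of
an odd cycle of players, each of whom wants the next one to end the game. For
discounted games, Zinkevich, Greenwald and Littman \cite{ZGL} give turn-taking
examples without deterministic stationary equilibria, and read cycles of value
iteration as equilibria. We use the latter idea in Theorem \ref{periodic}. We
know of no earlier counterexample within SCAR itself.

Section \ref{prelim} recalls the game. Section \ref{time} restates the
equilibrium conditions in terms of capture time. Section \ref{three} treats
what is special to three players, and Section \ref{many} treats general $N$.
Section \ref{concl} states the question that remains open. For existence under
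(i) or (ii), the reader needs only Lemma \ref{reduction} and Theorem
\ref{existN}.

\section{Preliminaries}\label{prelim}

\subsection{States and Rules}

The graph $G$ is finite, simple, undirected and connected, and $N[x]$ is the
closed neighborhood of a vertex $x$. Players $1,\dots,N-1$ are the cops
$C_{1},\dots,C_{N-1}$ and player $N$ is the robber $R$. A \emph{state}
$s=(x^{1},\dots,x^{N},n)$ lists their vertices and the player $n$ who is to
move. We write $S$ for the set of states and $S^{n}$ for those with last entry
$n$. The set $S_{C}$ of \emph{capture states} consists of those in which some
cop is at $x^{N}$. Any other state is a \emph{cop state} or a \emph{robber
state}, according to who moves.

In one turn, player $n$ goes to a vertex of $N[x^{n}]$ and the move passes to
the next player in cyclic order. The states so obtained are the
\emph{successors} of $s$. Play may start at any state and stops on reaching
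$S_{C}$. The number of turns played is the \emph{capture time}
$T\in\mathbb{N}_{0}\cup\{\infty\}$. Congruences are taken modulo $N$ and refer
to finite numbers only.

\subsection{Payoffs}

Put $\gamma^{\infty}=0$. The robber receives $-\gamma^{T}$.\footnote{Section
5.1 of \cite{KK} calls the robber's loss $\varepsilon$ but distributes $1$
among the cops. We use $1$, as in the three-player definition and in
\cite{KK2}. The other reading only rescales the robber's payoff, or makes him
indifferent when $\varepsilon=0$, and leaves our theorems unchanged.} The cops
at his vertex share $(1-\varepsilon)\gamma^{T}$ equally and the remaining cops
share $\varepsilon\gamma^{T}$ equally. If all cops are at his vertex, they
share $\gamma^{T}$. A capture by a single cop thus pays the amounts given in
the Introduction. Note that $0\leq\beta\leq\alpha$ and $\alpha>0$.

\subsection{Strategies and Equilibria}

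All our strategies are deterministic: they assign a legal move to each finite
history. A strategy is \emph{positional} if the move depends only on the
current state. Let $Q^{n}(s,\sigma)$ be the payoff of player $n$ when the
profile $\sigma$ is played from $s$. We call $\sigma$ a \emph{uniform NE} if
\[
Q^{n}(s,\sigma)\geq Q^{n}(s,\rho^{n},\sigma^{-n})
\]
for every player $n$, every state $s$ and every strategy $\rho^{n}$,
positional or not. This is condition (7) of \cite{KK}. For a positional
profile it implies the accompanying equations (8) and (9) there, which say
that no one-turn deviation pays and that payoffs obey the discounted
recursion.

\section{SCAR from the Point of View of Capture Time}\label{time}

\begin{definition}
Let $g:S\rightarrow\mathbb{N}_{0}\cup\{\infty\}$. The \emph{options} at
$s\notin S_{C}$ are the numbers $1+g(s')$, where $s'$ is a successor of $s$.
The \emph{worth} of an option $T$ is
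\[
\begin{cases}
-\gamma^{T} & \text{at a robber state,}\\
\alpha\gamma^{T} & \text{at a cop state, if }T\equiv1,\\
\beta\gamma^{T} & \text{at a cop state, otherwise.}
\end{cases}
\]
An option of greatest worth is \emph{best}. A function $f$ is a \emph{reply}
to $g$ if $f=0$ on $S_{C}$ and $f(s)$ is a best option at every other $s$. A
\emph{solution} is a function which is a reply to itself.
\end{definition}

\begin{lemma}\label{reduction}
The solutions are exactly the capture-time functions of uniform positional NE.
More generally, suppose $f_{t}$ is a reply to $f_{t+1}$ for every $t\geq0$.
Let $\sigma$ move, after $t$ turns, from $s$ to a fixed successor $s'$ with
$f_{t}(s)=1+f_{t+1}(s')$. Then $\sigma$ is a uniform NE.
\end{lemma}

\begin{proof}
Under $\sigma$ the value of $f_{t}$ drops by one at each turn and vanishes
only on $S_{C}$, so it is the remaining capture time. The robber never steps
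onto a cop, since staying gives him an option of at least $2$. Hence a capture
is always made by one cop, on his own turn. Counted from $s\in S^{n}$, turn
$T$ belongs to player $n$ iff $T\equiv1$. So \emph{the worth of an option is
the mover's payoff from taking it, when $\sigma$ is followed afterwards}.

We now use the standard one-deviation argument. Take a play in which only
player $n$ deviates, and let $U_{t}$ be his payoff if he returns to $\sigma$
after $t$ turns. Since $\sigma$ picks best options, $U_{0}\geq U_{1}\geq
\cdots$. By discounting, $U_{t}$ tends to his payoff in the given play. Thus
$\sigma$ is a uniform NE. If all $f_{t}$ equal one solution, $\sigma$ can be
chosen positional.

Conversely, let $f(s)$ be the capture time from $s$ under a uniform positional
NE. The robber again never steps onto a cop, since staying would pay him more.
So the italicized statement holds again, and the NE condition at $s$ shows
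that $f(s)$ is a best option.
\end{proof}

The next lemma is needed only for the counterexamples.

\begin{lemma}\label{tools}
Every solution $f$ has the following properties.
\begin{enumerate}
\item[(a)] If from $s$ the robber can prevent capture before turn $T$, then
$f(s)\geq T$.

\item[(b)] If a cop state $s$ has an option $T\equiv1$, then $f(s)\leq T$.

\item[(c)] If $s\in S^{1}$ and $x^{N}\in N[x^{c}]$ for a cop $C_{c}$, then
$f(s)\leq c$.

\item[(d)] Let $s\in S^{1}$, and prescribe walks for $C_{c}$ and $R$ along
which $C_{c}$ captures at turn $T$. Suppose that, while $R$ follows his walk,
no play of the cops gives an earlier capture. Suppose also that, while both
follow their walks, every other move of $R$ ends in the closed neighborhood of
$C_{c}$'s current vertex. Then $f(s)=T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the robber's NE condition. In (b), every larger option is worth
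less than $\alpha\gamma^{T}$. For (c), either the game ends before turn $c$,
or $C_{c}$ then has the option $1$ and (b) applies.

For (d), consider the states reached after $t\leq T$ turns when $C_{c}$ and
$R$ follow their walks and the other cops move arbitrarily. We show by
downward induction that $f=T-t$ at all of them. This is clear for $t=T$, and
(a) gives $f\geq T-t$ throughout. Let $t<T$. If $C_{c}$ moves, he has the
option $T-t\equiv1$ and (b) applies. If another cop moves, all his options
equal $T-t$. If $R$ moves, his walk gives the option $T-t$, and by (c) his
other options are at most $1+c\leq T-t$.
\end{proof}

\section{Three-Player SCAR}\label{three}

In this section $N=3$ and $0<\beta<\alpha\gamma^{2}$. The other values of
$\beta$ are covered, for all $N$ at once, by Theorem \ref{existN}.

\subsection{Existence of a Uniform Positional NE}

\begin{theorem}\label{exist3}
If $N=3$ and $\alpha\gamma^{4}\leq\beta<\alpha\gamma^{2}$, then SCAR has a
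uniform positional NE on every graph.
\end{theorem}

\begin{proof}
For $k\geq1$ call $\{3k-1,3k,3k+1\}$ the $k$-th \emph{block}. When a cop's
least option lies in this block, the following rule selects a best option:
\begin{equation}\label{rule}
\text{take $3k+1$ if it is an option, and the least option otherwise.}
\end{equation}
Indeed $\alpha\gamma^{3k+1}>\beta\gamma^{3k-1}$, while options beyond the
block are worth at most
$\max\{\beta\gamma^{3k+2},\alpha\gamma^{3k+4}\}\leq\beta\gamma^{3k}$.

We build a solution by labelling. Give label $0$ to the capture states and
label $1$ to the cop states that have a capturing move. Then run the following
stage for $k=1,2,\dots$. Each step selects only from states that are still
unlabelled.

\begin{enumerate}
\item Give label $3k-1$ to the robber states whose successors are all
labelled.

\item Let $A_{0}$ consist of the states of $S^{1}$ with a successor labelled
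$3k-2$, and $B_{0}$ of the states of $S^{2}$ with a successor labelled $3k-1$.
For $A\subseteq A_{0}$ put
\begin{align*}
X(A) &=\{\text{robber states with every successor labelled or in }A\},\\
B(A) &=\{s\in B_{0}:s\text{ has no successor in }X(A)\},\\
\Psi(A) &=\{s\in A_{0}:s\text{ has no successor in }B(A)\}.
\end{align*}
As $A$ grows, $X(A)$ grows, $B(A)$ shrinks and $\Psi(A)$ grows. So iterating
$\Psi$ from $\emptyset$ reaches a set with $A=\Psi(A)$. Give label $3k-1$ to
this $A$ and label $3k$ to $X(A)\cup B(A)$.

\item Give label $3k+1$ to the cop states with a successor labelled $3k$.
\end{enumerate}

\noindent States that are never labelled receive $\infty$.

No state of $S^{2}$ has a label $3k-1$, and no state of $S^{3}$ has a label
$3k-2$. So the possible options in block $k$ are $3k-1,3k+1$ for $C_{1}$ and
$3k,3k+1$ for $C_{2}$. Since $A=\Psi(A)$, a state of $A_{0}\cup B_{0}$ is
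labelled in step 2 iff it lacks the option $3k+1$. By induction, stage $k$
therefore labels exactly the cop states whose least option is in block $k$,
and it does so according to (\ref{rule}). Every other cop state either has the
option $1$ and label $1$, or has only the option $\infty$ and label $\infty$.

At a robber state, the largest label of a successor is $\infty$ or has the
form $3k-2$ or $3k-1$. The state then receives $\infty$, $3k-1$ or $3k$
respectively, which is its largest option. Hence the labelling is a solution,
and Lemma \ref{reduction} applies.
\end{proof}

\subsection{Non-existence of a Uniform Positional NE}

\begin{theorem}\label{no3}
If $N=3$ and $0<\beta<\alpha\gamma^{4}$, then on some graph SCAR has no
uniform positional NE.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=0pt,minimum size=7mm}]
\node[v,label=left:$C_1$] (p) at (0,0) {$p$};
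\node[v] (u) at (1.6,1) {$u$};
\node[v] (uu) at (1.6,-1) {$u'$};
\node[v] (t) at (0,1.7) {};
\node[v] (tt) at (0,-1.7) {};
\node[v,label=below:$R$] (y) at (3.2,0) {$y$};
\node[v] (w) at (3.2,1.7) {$w$};
\node[v] (m) at (4.8,1) {$m$};
\node[v] (z) at (4.8,-1) {$z$};
\node[v,label=right:$C_2$] (q) at (6.4,1) {$q$};
\node[v] (zz) at (6.4,-1) {$z'$};
\draw (p)--(u) (u)--(y) (y)--(uu) (uu)--(p) (u)--(t) (uu)--(tt)
      (u)--(w) (w)--(y) (y)--(m) (m)--(z) (z)--(y) (m)--(q) (z)--(zz);
\end{tikzpicture}
\caption{The graph of Theorem \ref{no3} for $L=1$.}\label{fig}
\end{figure}

\begin{proof}
Choose $L\geq1$ with $\alpha\gamma^{3L+3}<\beta$. Take the graph with edges
\[
pu,\ pu',\ yu,\ yu',\ wu,\ wy,\ ym,\ yz,\ mz,\ mq,\ zz',
\]
and attach a pendant path with $L$ edges at each of $u$ and $u'$ (Figure
\ref{fig}). Suppose there is a uniform positional NE, with solution $f$. We
examine the three states $s^{n}=(p,q,y,n)$.

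Lemma \ref{tools}(d) gives
\begin{equation}\label{chases}
f(p,q,w,1)=f(p,m,w,1)=4,\qquad f(p,q,z,1)=8.
\end{equation}
For the value $4$, let $C_{1}$ walk $p,u,w$ while $R$ stays at $w$. Both cops
start at distance at least $2$ from $w$, and $N[w]\subseteq N[u]$. For the
value $8$, let $C_{2}$ walk $q,m,z,z'$ while $R$ walks $z,z',z'$. The cops
start at distances $4$ and $3$ from $z'$, and we have
$N[z]\setminus\{z'\}\subseteq N[m]$ and $N[z']\subseteq N[z]$.

The options at the three states are now as follows.

\begin{enumerate}
\item At $s^{1}$, suppose $C_{1}$ moves to one of $u,u'$. At turn $3$ the
robber can step to the other, which is at distance at least $2$ from both
cops, and then run to the end of its pendant path. A cop needs at least $L+2$
further moves to catch him. So every move of $C_{1}$ except staying gives an
option of at least $3L+7$.

\item At $s^{2}$, cop $C_{2}$ can stay or move to $m$. Since
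$N[y]\setminus\{w\}\subseteq N[p]\cup N[m]$, Lemma \ref{tools}(c) and
(\ref{chases}) give $f(p,m,y,3)=5$. So moving to $m$ gives the option $6$,
worth $\beta\gamma^{6}$.

\item At $s^{3}$, each of $u,u',m$ is adjacent to a cop. So Lemma
\ref{tools}(c) and (\ref{chases}) give
\begin{equation}\label{robber}
f(s^{3})=1+\max\{f(s^{1}),8\}.
\end{equation}
\end{enumerate}

\emph{Suppose $C_{2}$ moves to $m$ at $s^{2}$.} Then $f(s^{2})=6$, so staying
at $s^{1}$ gives $C_{1}$ the option $7$. Hence $f(s^{1})\leq7$ by Lemma
\ref{tools}(b), and $f(s^{3})=9$. But then staying at $s^{2}$ gives $C_{2}$
the option $10$, worth $\alpha\gamma^{10}>\beta\gamma^{6}$. This is a
contradiction.

\emph{Suppose $C_{2}$ stays at $s^{2}$.} Then $f(s^{2})\geq2+f(s^{1})$ by
(\ref{robber}). If $C_{1}$ stays at $s^{1}$, then $f(s^{1})=1+f(s^{2})$ and
both values are infinite. If he moves, then $f(s^{1})\geq3L+7$. In either case
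$f(s^{2})\geq3L+9$, which is worth at most
$\alpha\gamma^{3L+9}<\beta\gamma^{6}$. This is again a contradiction.
\end{proof}

\begin{example}
Let $\gamma=4/5$ and $\varepsilon=1/4$. Then
$\gamma^{6}<\beta/\alpha=1/3<\gamma^{4}$, so we may take $L=1$. The
eleven-vertex graph of Figure \ref{fig} is thus a counterexample to
\cite[Theorem 4.1]{KK}.
\end{example}

\section{$N$-Player SCAR}\label{many}

\subsection{Existence of a Uniform Positional NE}

\begin{theorem}\label{existN}
Let $N\geq2$. If $\beta=0$ or $\beta\geq\alpha\gamma^{2}$, then SCAR has a
uniform positional NE on every graph.
\end{theorem}

\begin{proof}
By Lemma \ref{reduction} it suffices to construct a solution. Give label $0$
to the capture states. At step $T=1,2,\dots$ we give label $T$ to certain
unlabelled states, and states that are never labelled receive $\infty$.

\emph{Case $\beta=0$.} At step $T$, label every state whose successors all
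have labels below $T$. If $T\equiv1$, also label every cop state with a
successor labelled $T-1$. A cop state having an option congruent to $1$ then
receives the least such option, which is best. Every other non-capture state
receives its largest option. This is best for the robber, and also for a cop,
since all options of that cop are worth $0$.

\emph{Case $\beta\geq\alpha\gamma^{2}$.} At step $T$, treat
$S^{N},S^{N-1},\dots,S^{1}$ in this order. Label a robber state if all its
successors have labels below $T$, so that it receives its largest option.
Label a cop state if $T$ is a best option among those supplied by the
successors labelled so far. Because of the order, these are all its options up
to $T+1$. Any other option is worth at most
$\alpha\gamma^{T+2}\leq\beta\gamma^{T}$ and cannot beat $T$. So the test
succeeds iff $T$ is best among \emph{all} options of the state. Hence each cop
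state receives its least best option, finite or not.
\end{proof}

\subsection{Non-existence of a Uniform Positional NE}

In Theorem \ref{exist3} the map $\Psi$ was monotone because each of the two
cops reversed inclusion once. With more cops an odd number of reversals can
occur.

\begin{theorem}\label{noN}
If $N\geq4$ and $0<\beta<\alpha\gamma^{2}$, then on some graph SCAR has no
uniform positional NE.
\end{theorem}

\begin{proof}
Let $J=\{1,\dots,N-1\}$, with $2$ removed if $N$ is odd. Then $|J|$ is odd and
at least $3$. Write $j^{-}$ and $j^{+}$ for the cyclic predecessor and
successor of $j$ in $J$. Cop $C_{j}$ moves $d_{j}\in\{1,2\}$ turns after
$C_{j^{-}}$, where $d_{1}=2$ and $d_{j}=j-j^{-}$ for $j>1$. Choose $L$ with
\begin{equation}\label{L}
\alpha\gamma^{L}<\beta^{2}\gamma^{3N+1}/\alpha.
\end{equation}
In particular, a cop prefers every option of at most $3N$ to every option of
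at least $L$.

\emph{The graph.} Start with vertices $y,p_{1},\dots,p_{N-1}$ and add the
following.
\begin{enumerate}
\item For each $j\in J$, a vertex $m_{j}$ adjacent to $y$ and $p_{j}$.

\item For each $j\in J$, a \emph{room} of new vertices $v_{1},\dots,v_{\ell}$,
where $\ell=3$ if $j=1$ and $\ell=5$ otherwise. Join $v_{a}$ to $v_{b}$ when
$1\leq|a-b|\leq2$. Join both $v_{1}$ and $v_{2}$ to both $y$ and $p_{j}$, and
join $v_{1}$ to $p_{j^{-}}$.

\item For each \emph{guard set} $K$, a collection of $N$ new vertices called
\emph{gates}. Each is adjacent to $y$ and to all of $K$, and carries a pendant
path with $L$ edges. The guard sets are $\{p_{j},m_{j}\}$ for $j\in J$,
$\{p_{i},p_{j}\}$ for distinct $i,j\in J$, and $\{p_{2}\}$ if $N$ is odd.
\end{enumerate}
Suppose there is a uniform positional NE, with solution $f$. Put
$s^{n}=(p_{1},\dots,p_{N-1},y,n)$.

\emph{Emptying a guard set.} Consider play from some $s^{n}$ up to the
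robber's turn. During this time only $C_{i}$ can stand on $p_{i}$ or $m_{i}$.
So if a move leaves a guard set without a cop, the set stays empty. One of its
$N$ gates is unoccupied, and no cop is adjacent to that gate. The robber can
step there and run down its path. By Lemma \ref{tools}(a), such a move gives
an option of at least $L$.

\emph{Exits.} For $j\in J$, say that $C_{j}$ \emph{exits} if he moves to
$m_{j}$ at $s^{j}$. We claim that this move gives the option
\[
e_{j}=3N+1-d_{j}\in\{3N-1,3N\},
\]
with capture by $C_{c}$, where $c=j^{-}$.

Consider first the robber's turn at $y$, with $C_{j}$ at $m_{j}$ and every
other $C_{i}$ at $p_{i}$. The only vertex of $N[y]$ outside the cops' closed
neighborhoods is the vertex $v_{2}$ of room $j$. Once $R$ is there, apply
Lemma \ref{tools}(d) to the following walks:
\[
\begin{array}{c|c|c|c}
 & C_{c} & R & \text{capture at turn}\\ \hline
j=1 & p_{c},v_{1},v_{3} & v_{2},v_{3} & N+c\\
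j>1 & p_{c},v_{1},v_{3},v_{5} & v_{2},v_{4},v_{5} & 2N+c
\end{array}
\]
No earlier capture is possible. Indeed, $C_{c}$ needs two moves to reach
$v_{2}$ or $v_{3}$, and three to reach $v_{4}$ or $v_{5}$. Any other cop needs
at least two moves to reach $v_{2}$, three to reach $v_{3}$ or $v_{4}$, and
four to reach $v_{5}$. The other hypothesis holds because $N[v_{1}]$ contains
all of $N[v_{2}]$ except $v_{4}$, and $N[v_{4}]\subseteq N[v_{3}]$ when $j>1$.

The robber's remaining options are at most $N$ by Lemma \ref{tools}(c), so he
does go to $v_{2}$. Working backwards, every cop who moves between $C_{j}$ and
$R$ stays: this gives him an option of at most $3N$, and any other move
empties a guard set. Adding the $N-j+1$ turns from $s^{j}$ to the times in the
table proves the claim.

\emph{The choices at $s^{1},\dots,s^{N}$.} For $j\in J$, cop $C_{j}$ exits or
stays at $s^{j}$, since his other moves empty a guard set. The robber stays at
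$s^{N}$ by Lemma \ref{tools}(a) and (c), since every neighbor of $y$ is
adjacent to a cop and $y$ is not. If $N$ is odd, $C_{2}$ stays at $s^{2}$. To
see this, note that $C_{3}$ can exit, so
$\alpha\gamma^{f(s^{3})}\geq\beta\gamma^{3N}$. Staying is therefore worth at
least $\beta^{2}\gamma^{3N+1}/\alpha$ to $C_{2}$. His other moves empty
$\{p_{2}\}$, and are worse by (\ref{L}).

\emph{The odd cycle.} Let $j\in J$. If $C_{j^{+}}$ exits, then staying gives
$C_{j}$ the option $d_{j^{+}}+e_{j^{+}}=3N+1$. Its worth is
$\alpha\gamma^{3N+1}>\beta\gamma^{3N-1}\geq\beta\gamma^{e_{j}}$, so $C_{j}$
stays.

Now suppose $C_{j^{+}}$ stays. If no cop exits, staying gives $C_{j}$ the
option $\infty$. Otherwise let $C_{i}$ be the first cop after $C_{j}$ in
cyclic order who exits, where $i=j$ is allowed. Since $i\neq j^{+}$, staying
gives $C_{j}$ an option of at least $2+e_{i}>e_{j}$, with capture by
$C_{i^{-}}\neq C_{j}$. In both cases staying is worth less than
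$\beta\gamma^{e_{j}}$, so $C_{j}$ exits.

Thus exiting and staying alternate around $J$. This is impossible because
$|J|$ is odd.
\end{proof}

Theorems \ref{exist3}, \ref{no3}, \ref{existN} and \ref{noN} together prove
Theorem \ref{main}.

\begin{remark}
For $N\geq4$ we have $\beta/\alpha\leq(N-2)^{-2}$. So once $\gamma>1/(N-2)$,
every admissible $\varepsilon>0$ has a graph without a uniform positional NE.
\end{remark}

\subsection{Existence of a Periodic NE}

If the players may also count turns, no restriction on the parameters is
needed.

\begin{theorem}\label{periodic}
For every graph and all $N\geq2$, $\gamma\in(0,1)$ and
$\varepsilon\in[0,\frac{1}{N-1}]$, there are an integer $P\geq1$ and a
deterministic uniform NE whose moves depend only on the current state and on
the turn number modulo $P$.
\end{theorem}

\begin{proof}
By Theorem \ref{existN} we may assume $\beta>0$. Choose an integer $D\geq1$
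with $\alpha\gamma^{D}<\beta$. If a cop has a finite option $T$, then his best
options are at most $T+D-1$.

Let $g_{0}$ be $0$ on $S_{C}$ and $\infty$ elsewhere. Let $g_{h+1}$ be the
reply to $g_{h}$ that always takes the least best option. We claim that
$g_{k}(s)<\infty$ implies $g_{h}(s)\leq kD$ for all $h\geq k$. This is clear
on $S_{C}$, and so for $k=0$. Otherwise $g_{k-1}$ is finite at some successor
of $s$, and at all of them if $s$ is a robber state. By induction these
successors have $g_{h-1}\leq(k-1)D$, and the claim follows.

Hence only finitely many functions $g_{h}$ occur, so $g_{a+P}=g_{a}$ for some
$a\geq0$ and $P\geq1$. Apply Lemma \ref{reduction} to the sequence
$g_{a+P},g_{a+P-1},\dots,g_{a+1}$ repeated forever, choosing the same moves in
each period.
\end{proof}

\section{Conclusion}\label{concl}

A uniform positional NE of SCAR is described by one capture time per state.
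Under conditions (i)--(iii) these times can be assigned in increasing order.
For all other parameters there is a graph on which no consistent assignment
exists, although a periodic one does.

One question remains. The first sentence of \cite[Theorem 4.1]{KK}, read on
its own, asks only for a deterministic positional NE from one given initial
state. Under (i)--(iii) this follows from Theorem \ref{main}. For the other
parameters we neither prove nor refute it, since our counterexamples use the
equilibrium conditions at many initial states simultaneously.

\end{document}
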